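# Minimax IV Estimation of Heterogeneous Spatial Dynamic Panel Models with Positive Spillovers and Locally Irrelevant Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a panel must be to estimate the unit-specific coefficients of a spatial dynamic model when the covariates have little or no effect in some units and the errors may be correlated across units. The system is stable, the weights are nonnegative, and the spillover coefficients are at least a known positive constant. For every such network, every pattern of covariate effects and every set of units, we prove a minimax lower bound of order $\min\{1,\sqrt{T^*/T}\}$, with $T^*$ explicit. An IV estimator attains the bound without knowing the pattern, provided that the covariate shocks are independent and sub-Gaussian and, if the covariates contain factors, $N\ge T$. If a random share of units does not respond to the covariates, $T^*$ for the whole cross-section is at least of order $\log^2N$ on every such network. It is a power of $N$ on the ring, $\exp\{(c+o_p(1))\sqrt{\log N}\}$ on the planar lattice, and a power of $\log N$ on regular graphs of large girth. All exponents are explicit.

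## 1 Introduction

A main attraction of heterogeneous spatial panel models is that they produce maps: each region receives its own persistence and its own spillover coefficient. Because neighbouring regions also share unobserved shocks, these coefficients are usually identified by instruments built from covariates. Yet the covariate effects are heterogeneous too. A subsidy may move output in one region and leave the next unchanged, and a large cross-section will contain whole neighbourhoods in which the instruments barely matter.

Chen, Cui, Sarafidis and Yamagata (2025), henceforth CCSY, develop IV estimators for such models with dynamics and interactive effects. Their Theorem 3.1 shows that each unit's estimator is consistent, at any relative rate of $N$ and $T$, under a rank condition. They trace that condition to every unit having a nonzero covariate effect. Two questions remain. How far can the relevance requirement be weakened? When can the conclusion hold for all units at once, as a map requires?

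Table 1 lists the closest work. Higher-order neighbours have served as instruments since Kelejian and Prucha (1998) and Bramoullé, Djebbari and Fortin (2009). Recent studies of weak identification in networks, including Canen and Chadha (2026), concern coefficients common to all units. Aquaro, Bailey and Pesaran (2021) allow unit-specific coefficients and need no covariates, but rely on errors that are uncorrelated across units. We know of no earlier minimax result for unit-specific spatial coefficients.

**Table 1: Comparison with related work**

| Paper | Coefficients | Type of result |
|---|---|---|
| Aquaro et al. (2021) | Unit-specific | Limit law with uncorrelated errors |
| Chen, Shin and Zheng (2022); CCSY | Unit-specific | Limit law under a rank condition |
| Hayes and Levin (2024) | Common | Minimax rates as degrees grow |
| Wang and Jadbabaie (2025) | Common | OLS and 2SLS rates as degrees grow |
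| This paper | Unit-specific | Minimax rate for any pattern of relevance |

The present paper answers both questions for stable systems with nonnegative weights and spillover coefficients bounded below by a known $\psi_0>0$. A unit borrows instrument strength from every unit that it can reach, at a discount given by the spatial multiplier. These strengths determine a critical panel length $T^*$, and no estimator has worst-case error of smaller order than $\min\{1,\sqrt{T^*/T}\}$. A closed-form IV estimator attains this order, with no logarithmic loss, when the covariate shocks are independent and sub-Gaussian and either $N\ge T$ or the covariates have no factors.

The answer depends sharply on geometry. Suppose that each unit is unresponsive with probability $\pi$, independently of the others. The best networks then need of order $\log^2N$ periods. The ring used in the simulations of CCSY needs of order $N^\alpha$ periods, where $\alpha$ takes every positive value as $\pi$ varies. On lattices the exponents remain necessary when the coefficients are i.i.d., independent of the errors, and drawn from a known law.

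Throughout, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, column sum and row sum norms. Positive constants $c,C$ depend only on the constants in the assumptions. We write $X\asymp_pY$ if $X/Y$ and $Y/X$ are both $O_p(1)$.

## 2 Model and Estimation Approach

For $i\le N$ and $1\le t\le T$, with $T\ge3$, consider

$$y_{it}=\psi_is_{it}+\rho_iy_{i,t-1}+\beta_i'x_{it}+u_{it},\qquad s_{it}=\sum_jw_{ij}y_{jt},\qquad x_{it}=\Gamma_i'f_t+v_{it}.\tag{2.1}$$

There are $k$ covariates and $r\ge0$ factors, and $W=[w_{ij}]$ is known. The error $u_{it}$ may contain $f_t$ and further factors. As in Theorem 3.1 of CCSY, the vectors $\theta_i=(\psi_i,\rho_i,\beta_i')'$ are fixed parameters.

A *relevance profile* is a vector $b\in[0,1]^N$ of lower bounds, $|\beta_j|\ge b_j$. Zeros are allowed. Define the minimal multiplier and the *strength* of unit $i$ by

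$$G=W(I-\psi_0W)^{-1},\qquad a_i^2=\sum_{j\ne i}G_{ij}^2b_j^2.$$

For a set $\mathcal S$ of units, order their strengths as $a_{(1)}\le a_{(2)}\le\cdots$ and put

$$T^*(\mathcal S)=\max_{1\le m\le|\mathcal S|}\frac{\log(1+m)}{a_{(m)}^2}\in(0,\infty].\tag{2.2}$$

The same functional governs the maximum of independent Gaussian variables with unequal variances (van Handel, 2017).

To construct the estimator, let $n=\lfloor T/3\rfloor$, $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$. Within each block, arrange the covariates in an $n\times Nk$ matrix $X$. Let $\widehat M$ project off its $r$ leading left singular vectors, and write $\hat v_{jt}$ for the entries of $\widehat MX$. This is the defactoring of Norkutė et al. (2021) and CCSY.

The first block estimates each unit's response to its own covariates. These estimates weight the instrument in the second block:

$$\hat\gamma_j=\frac1n\sum_{t\in I_1}\hat v_{jt}y_{jt},\qquad z_{it}=\sum_{j\ne i}G_{ij}\hat\gamma_j'\hat v_{jt}\quad(t\in I_2).$$

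For a given unit $i$ and $-1\le l\le n$, set

$$h_l=\frac1n\sum_{t\in I_2}z_{it}y_{i,t+l},\qquad g_l=\frac1n\sum_{t\in I_2}z_{it}s_{i,t+l}.$$

Let $\ell$ be the smallest $l\in\{0,\dots,n-1\}$ with $|h_{l+1}|\le2|h_l|$. Compute in turn

$$\hat\psi_i=\frac{h_0}{g_0},\qquad\hat\rho_i=\frac{h_{\ell+1}-\hat\psi_ig_{\ell+1}}{h_\ell},$$

$$\hat\beta_i=\Big(\sum_{t\in I_2}\hat v_{it}x_{it}'\Big)^{-1}\sum_{t\in I_2}\hat v_{it}\big(y_{it}-\hat\psi_is_{it}-\hat\rho_iy_{i,t-1}\big).\tag{2.3}$$

Each estimate is projected onto its range in Assumption 1 below, and an undefined estimate is set to any point of that range. The estimator $\hat\theta_i$ uses neither $b$ nor $\mathcal S$.

**Remark 2.1.** The instrument is modelled on the best instrument of Lee (2003) for homogeneous models. That instrument involves the true multiplier, which depends on the coefficients we are trying to estimate. Positivity lets us use the known matrix $G$ instead. The lag $\ell$ is needed because a signal from a distant unit can build up over several periods.

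**Remark 2.2.** Both the distant units and the weights $\hat\gamma_j$ matter. Suppose that the $v_{jt}$ are i.i.d. If $\beta_j=0$ for all $j$ within $m$ links of $i$, instruments of spatial order at most $m$ have a zero first stage for $s_{it}$. Next, take $k=1$, a ring with $N$ divisible by four, common $\psi_i$, and slopes repeating the pattern $1,1,-1,-1$. The effects of the two neighbours cancel, so $\sum_jw_{ij}v_{jt}$ is uncorrelated with all three regressors. The limiting rank condition for the baseline instruments of CCSY then fails at every unit, although no slope is zero.

## 3 Assumptions and Minimax Theory

### 3.1 Assumptions

**Assumption 1 (weighting matrix and coefficients).** $W$ is nonnegative with zero diagonal, $\|W\|_\infty\le1$ and $\|W\|_1\le C_W$. The coefficients satisfy $\psi_i\in[\psi_0,\psi_1]$, $|\rho_i|\le\rho_1$ and $|\beta_i|\le2$. These bounds are known, with $0<\psi_0<\psi_1$, $\rho_1+\psi_1<1$ and $\psi_1C_W<1$.

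**Assumption 2 (idiosyncratic error in $x$).** $v_{it}=\Sigma_i^{1/2}\xi_{it}$, where the eigenvalues of $\Sigma_i$ lie in $[c,C]$. All entries of all $\xi_{it}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $C$.

**Assumption 3 (factors and loadings).** The $f_t$ and $\Gamma_i$ are nonrandom, $r$ is known, $\|\Gamma_i\|\le C$ and $T^{-1}\sum_t|f_t|^2\le C$. The matrices $N^{-1}\sum_i\Gamma_i\Gamma_i'$ and $n^{-1}\sum_{t\in I}f_tf_t'$, for $I=I_1,I_2$, have eigenvalues at least $c$.

**Assumption 4 (error in $y$).** The errors and initial values are jointly independent of $\{\xi_{it}\}$. For each $i$, the $L^{2T}$ norm of $(y_{i0}^2+\sum_tu_{it}^2)^{1/2}$ is at most $C_u\sqrt T$.

Assumption 1 adds positivity to the stability bounds of CCSY. Assumption 2 is stronger than their weak dependence conditions. Assumption 3 amounts to conditioning on strong factors. Assumption 4 leaves cross-sectional dependence unrestricted. It covers bounded interactive effects plus Gaussian errors with uniformly absolutely summable autocovariances.

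Fix $W$ and the covariate process. Let $\mathcal P(b)$ contain all models that satisfy these assumptions and have $|\beta_j|\ge b_j$ for every $j$. We take $C_u$ sufficiently large in terms of the other constants.

### 3.2 Minimax Theory

The first theorem applies to all estimators, including those that know $b$, the factors and the loadings.

**Theorem 3.1.** *Under Assumptions 1–4, for every profile $b$ and every nonempty set $\mathcal S$,*

$$\inf_{\tilde\psi}\sup_{\mathcal P(b)}E\max_{i\in\mathcal S}|\tilde\psi_i-\psi_i|\ge c\min\Big\{1,\sqrt{T^*(\mathcal S)/T}\Big\}.$$

**Remark 3.1.** The least favourable models are static, and their outcomes contain classical Gaussian measurement error. The proof also gives the bound, with no factors in $u_{it}$, for any covariate process whose stacked vector satisfies $\|Ex_tx_t'\|\le C$. This includes every process allowed by Assumptions 2–4 of CCSY with mean-zero loadings.

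The next theorem shows that the bound is attained.

**Theorem 3.2.** *Let Assumptions 1–4 hold, and suppose that $r=0$ or $N\ge T$. For every $b$, every model in $\mathcal P(b)$, every unit $i$ and every $p\ge2$,*

$$P\Big(|\hat\theta_i-\theta_i|>\frac{C}{a_i}\sqrt{\frac pT}\Big)\le Ce^{-p}.\tag{3.1}$$

*Consequently, for every nonempty $\mathcal S$,*

$$\sup_{\mathcal P(b)}E\max_{i\in\mathcal S}|\hat\theta_i-\theta_i|\le C\min\Big\{1,\sqrt{T^*(\mathcal S)/T}\Big\}.$$

**Remark 3.2.** Under the conditions of Theorem 3.2, consistency uniformly over $\mathcal P(b)$ is possible for unit $i$ if and only if $Ta_i^2\to\infty$. It is possible for all units at once if and only if $T/T_N^*\to\infty$, where $T_N^*=T^*(\{1,\dots,N\})$. On a strongly connected network, two responsive units already make every $a_i$ positive. A nonzero slope at every unit is therefore far from necessary.

## 4 Illustration: Network Geometry and Panel Length

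We now draw the $b_j$ independently from one of two types of law.

- **(D)** $b_j=0$ with probability $\pi\in(0,1)$, and $b_j=1$ otherwise.
- **(C)** $ct^k\le P(b_j\le t)\le Ct^k$ for $0<t\le1$.

Case (C) describes the length of a slope vector whose density is bounded, and bounded away from zero near the origin. Constants in this section may depend on the law of $b_j$ and on any fixed degree or dimension.

Let $q_d$ be the smaller root of $\psi_0\{1+(d-1)q^2\}=dq$. For $x\in\mathbb R^D$, define

$$|x|_*=\max\{\lambda'x:\psi_0\chi(\lambda)\le1\},\qquad\chi(\lambda)=D^{-1}\sum_{m=1}^D\cosh\lambda_m,$$

and let $\omega$ be the volume of $\{x:|x|_*\le1\}$.

**Theorem 4.1.** *Let Assumption 1 hold and $N\to\infty$.*

*(i) Under (D), on every sequence of networks, $T_N^*\ge c\log^2N$ with probability tending to one. If each unit gives weight $1/d$ to $d\ge C\log N$ neighbours, then $T_N^*\asymp_pd\log N$.*

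*(ii) Under (D), on the ring with weights $1/2$,*

$$T_N^*\asymp_pN^\alpha,\qquad\alpha=\frac{\log q_2}{\log\pi}.$$

*(iii) On the $D$-dimensional torus with equal sides and nearest-neighbour weights $1/(2D)$, we have $\log T_N^*=(2+o_p(1))L_N$, where*

$$L_N=\Big(\frac{\log N}{\omega\log(1/\pi)}\Big)^{1/D}\ \text{under (D)},\qquad L_N=\Big(\frac{(D+1)\log N}{k\omega}\Big)^{1/(D+1)}\ \text{under (C)}.$$

*(iv) Under (D), on undirected $d$-regular graphs with fixed $d\ge3$, weights $1/d$, and girth of larger order than $\log\log N$,*

$$T_N^*\asymp_p(\log N)^{2\log(1/q_d)/\log(d-1)}.$$

**Remark 4.1.** The ring design of CCSY has $\psi_i\ge0.1$, which gives $q_2\approx0.05$. With this lower bound, $\alpha$ is about $0.65$, $1$ and $2.2$ when $1\%$, $5\%$ and $25\%$ of the units are unresponsive. Their mean group condition $N/T^2\to0$ guarantees $T/T_N^*\to\infty$ in probability only if $\pi\le q_2^2\approx0.0025$. The rates are driven by the largest unresponsive neighbourhood. This rare-region mechanism is familiar from Lifshitz tails and random walks among traps (Sznitman, 1998).

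Theorem 3.1 lets the error law change with the coefficients. One might hope that the random-coefficient framework of CCSY, in which coefficients and errors are independent, would improve the exponents. On lattices it does not.

**Proposition 4.1.** *On the torus of Theorem 4.1(iii), let the $\beta_i$ be i.i.d., with $b_i=|\beta_i|\le1$ satisfying (D) or (C). Let $x$ be any covariate process with $E|x_{it}|^2\le C$. Put $\delta=\psi_1-\psi_0$, $y_{i0}=0$ and*

$$\rho_i=0,\qquad\psi_i=\psi_0+\delta\tau_i,\qquad u_{it}=e_{it}-(\psi_0+\delta\tilde\tau_i)\sum_jw_{ij}e_{jt}.$$

*Here the $\tau_i,\tilde\tau_i$ are i.i.d. Bernoulli$(\eta)$, the $e_{it}$ are i.i.d. $N(0,1)$, and $x,\beta,\tau,\tilde\tau,e$ are independent. For each $\epsilon\in(0,1)$ there is an $\eta>0$ such that, if $\log T\le(2-\epsilon)L_N$, every estimator satisfies*

$$\liminf_{N\to\infty}P\big(\max_i|\tilde\psi_i-\psi_i|\ge\delta/2\big)>0,$$

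*even if it knows this entire law.*

## 5 Concluding Remarks

With positive spillovers, instrument relevance is a property of the network as well as of the unit. Under the conditions of Theorem 3.2, the length $T^*$ gives the minimax error for any collection of unit-specific coefficients up to a constant. The lower bound allows dependent covariates, but attainment is proved only for independent covariate shocks. We do not derive limit distributions, and the bounds concern unit-specific coefficients rather than their population mean.

## Appendix A: Proofs of the Main Theoretical Results

Write $\Psi=\operatorname{diag}(\psi_i)$, $S=(I-\Psi W)^{-1}$ and $\Sigma=\operatorname{diag}(\Sigma_i)$, and let $\iota_i$ be the $i$th unit vector. By the Neumann series, $S$ and $G$ are nonnegative with bounded row and column sums. Also $S_{jj}\ge1$, and $WS\ge G$ entrywise.

We use two standard facts. For a vector $\xi$ with entries as in Assumption 2 and $p\ge2$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

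$$\|\xi'A\xi-\operatorname{tr}A\|_{L^p}\le C(\sqrt p\|A\|_F+p\|A\|),\qquad\big\||A\xi|\big\|_{L^p}\le C(\|A\|_F+\sqrt p\|A\|).\tag{A.1}$$

On either block, write $X=F\Gamma'+V$, with $\Gamma$ of size $Nk\times r$. If $N\ge T$, the event $\mathcal E$ that $\|V\|\le C\sqrt N$ on both blocks has probability at least $1-4e^{-N}$ (Vershynin, 2018, Theorem 4.4.5). If $r=0$, let $\mathcal E$ be the whole space.

Call a series $w=(w_t)_{t\in I}$ on a block *regular* if

$$w_t=w_t^\circ+\sum_{m=1}^T\phi_{t-m}'v_m,\qquad\sum_{l\in\mathbb Z}|\phi_l|_1\le C,\qquad\big\||w^\circ|\big\|_{L^{2T}}\le C\sqrt T.$$

Here $v_m\in\mathbb R^{Nk}$ stacks the shocks, the $\phi_l$ are nonrandom, and $w^\circ$ is a function of $(u,y_0)$.

The matrix $\Phi=S\operatorname{diag}(\rho_i)$ satisfies $\|\Phi\|_\infty\le\rho_1/(1-\psi_1)<1$, and

$$y_t=\Phi^ty_0+\sum_{l=0}^{t-1}\Phi^lS\big(\beta_j'x_{j,t-l}+u_{j,t-l}\big)_{j\le N}.$$

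Minkowski's inequality therefore shows that $y_{it}$, $s_{it}$, $u_{it}$ and the entries of $x_{it}$ are regular. So are their shifts within the sample, with the same constants.

We first establish the moment bound on which Theorem 3.2 rests. Its treatment of the factors is a nonasymptotic form of the expansion in Bai (2003).

**Proposition A.1.** *Assume the conditions of Theorem 3.2, $T\ge C$ and $2\le p\le T$. Let $w$ be regular on a block $I$. Let $\mathcal F$ be generated by $(u,y_0)$ and the shocks dated before $I$. If $\zeta\in\mathbb R^{Nk}$ is $\mathcal F$-measurable and $|\zeta|+|\zeta|_1/\sqrt T\le1$, then*

$$\big\|(n^{-1}w'\widehat MX\zeta-\zeta'\Sigma\phi_0)1_{\mathcal E}\big\|_{L^p}\le C\sqrt{p/T}.$$

**Proof.** The part of $w$ driven by the shocks of any set of dates has the form $A\xi$, where $A$ has $n$ rows and $\|A\|\le C$. By (A.1), its length has $L^{2T}$ norm at most $C\sqrt T$. The same bound then holds for $|w|$.

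Split $w$ into its $\mathcal F$-measurable part and the part driven by later shocks, and condition on $\mathcal F$. The first part contributes a sub-Gaussian sum to $w'V\zeta$, with scale at most a constant times its length. The second contributes a quadratic form with mean $n\zeta'\Sigma\phi_0$, whose matrix has bounded norm and rank at most $n$. Hence

$$\|n^{-1}w'V\zeta-\zeta'\Sigma\phi_0\|_{L^p}\le C\sqrt{p/T}\qquad\text{whenever }|\zeta|\le1.\tag{A.2}$$

This settles the case $r=0$.

Now let $r\ge1$ and work on $\mathcal E$. Let $\widehat U$ contain the $r$ leading left singular vectors of $X$, let $\widehat P=\widehat U\widehat U'$, and let $P_F$ project onto the columns of $F$. Since $\|\widehat MX\|\le\|V\|$, we have $\|\widehat MF\Gamma'\|\le2\|V\|$. Assumption 3 gives

$$\|\widehat MF\|\le C,\qquad\|\widehat P-P_F\|=\|\widehat MP_F\|\le C/\sqrt n.$$

Thus $|\widehat PV\zeta|\le|P_FV\zeta|+C|V\zeta|/\sqrt n$, and (A.1) yields

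$$\big\||\widehat PV\zeta|1_{\mathcal E}\big\|_{L^{2p}}\le C\sqrt p\qquad\text{whenever }|\zeta|\le1.\tag{A.3}$$

The singular values of $F'\widehat U$ are at least $c\sqrt n-C$. Those of $J=\Gamma'X'\widehat U=\Gamma'\Gamma F'\widehat U+\Gamma'V'\widehat U$ are therefore at least $cN\sqrt n$. The identity $\widehat MXX'\widehat U=0$ gives

$$\widehat MF=-\widehat M(V\Gamma F'\widehat U+VV'\widehat U)J^{-1},$$

so that

$$\frac{|w'\widehat MF|}n\le C\frac{|w'V\Gamma|+|w|\,\|\widehat PV\Gamma\|}{nN}+C\frac{|w|}{n^{3/2}}.$$

Apply (A.2) and (A.3) to the normalised columns of $\Gamma$, noting that $|\Gamma'\Sigma\phi_0|\le C$. By the Cauchy–Schwarz inequality, the right side has $L^p$ norm on $\mathcal E$ at most

$$C\{\sqrt{p/(NT)}+1/N+1/T\}\le C\sqrt p/T.$$

Finally,

$$w'\widehat MX\zeta=w'V\zeta-w'\widehat PV\zeta+w'\widehat MF\Gamma'\zeta.$$

The first two terms are controlled by (A.2) and (A.3). The third is controlled by the last bound and $|\Gamma'\zeta|\le C|\zeta|_1\le C\sqrt T$. ∎

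**Proof of Theorem 3.1.** Choose $m$ attaining the maximum in (2.2), and take the $m$ weakest units of $\mathcal S$. Let $0<\delta\le(\psi_1-\psi_0)/2$.

In model $0$, set $\psi_j=\psi_0$, $\rho_j=0$ and $\beta_j=(2b_j,0,\dots,0)'$ for all $j$. For each selected unit $i$, model $i$ replaces $(\psi_i,\beta_i)$ by

$$\big(\psi_0+\delta,\ (1-\delta G_{ii})\beta_i\big)$$

and changes no other coefficient. Since $G_{ii}\le1/(1-\psi_0)$, we have $\delta G_{ii}\le1/2$, so the slope still has length at least $b_i$.

In each model, using its own coefficients, put $y_0=0$ and

$$u_t=(I-\Psi W)e_t-(\beta_j'\Gamma_j'f_t)_{j\le N},$$

where the $e_t$ are i.i.d. $N(0,I_N)$ and independent of the covariates. By (A.1), all these models belong to $\mathcal P(b)$. Their outcomes are $y_t=\mu_t+e_t$, with $\mu_t=S(\beta_j'v_{jt})_{j\le N}$.

Let superscripts index the models. Direct subtraction gives

$$(I-\Psi^iW)(\mu_t^i-\mu_t^0)=\delta\iota_i\{(W\mu_t^0)_i-G_{ii}\beta_i'v_{it}\}=\delta\iota_i\sum_{j\ne i}G_{ij}\beta_j'v_{jt}.$$

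The covariates have the same law in all models, and $\|S^i\|\le C$. Hence

$$\mathrm{KL}(P^i\,\|\,P^0)=\tfrac12\sum_tE|\mu_t^i-\mu_t^0|^2\le CT\delta^2a_{(m)}^2.$$

Take $\delta=c\min\{1,\sqrt{T^*(\mathcal S)/T}\}$, with $c$ small enough that this is at most $0.1\log(1+m)$.

If $m\ge2$, Fano's inequality shows that every test among the $m+1$ models has worst-case error probability at least $0.9-\log2/\log3>1/4$. If $m=1$, Pinsker's inequality gives the same conclusion. The vectors $(\psi_i)_{i\in\mathcal S}$ are at mutual distance $\delta$ in the maximum norm, so the risk is at least $\delta/8$.

For Remark 3.1, omit the factor term from $u_t$ and replace $v$ by $x$. ∎

**Proof of Theorem 3.2.** Fix $i$ and put $a^2=\sum_{j\ne i}G_{ij}^2|\beta_j|^2$, so that $a_i\le a\le C$. It suffices to prove (3.1) with $a$ in place of $a_i$. The estimates are bounded, so we may assume that $Ta^2\ge C_1p$ for a constant $C_1$ as large as we wish. Then $T$ is large, $p/T$ is small, and $P(\mathcal E^c)\le4e^{-p}$.

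*Step 1: the instrument.* Put $\gamma_j=S_{jj}\Sigma_j\beta_j$ and $\Delta=\sum_{j\ne i}G_{ij}|\hat\gamma_j-\gamma_j|^2$. Proposition A.1 on $I_1$ and Minkowski's inequality give $\|\Delta1_{\mathcal E}\|_{L^{p/2}}\le Cp/T$. By Markov's inequality, $\Delta\le Cp/T$ outside an event of probability $Ce^{-p}$.

Let $\zeta$ have $j$th block $G_{ij}\hat\gamma_j$ for $j\ne i$, and $i$th block zero. When $\Delta\le Cp/T$,

$$|\zeta|^2\le C(a^2+\Delta),\qquad|\zeta|_1\le C(1+\sqrt\Delta),$$

and therefore $|\zeta|+|\zeta|_1/\sqrt T\le Ca$.

Since $\hat\gamma_j'\gamma_j\ge(|\gamma_j|^2-|\hat\gamma_j-\gamma_j|^2)/2$ and $WS\ge G$, the centring of $g_0$ in Proposition A.1 satisfies

$$\bar g=\sum_{j\ne i}G_{ij}(WS)_{ij}\frac{\hat\gamma_j'\gamma_j}{S_{jj}}\ge ca^2-C\Delta.$$

*Step 2: the moments.* Model (2.1) gives, for $0\le l\le n$,

$$h_l=\psi_ig_l+\rho_ih_{l-1}+\nu_l,\qquad\nu_l=\frac1n\sum_{t\in I_2}z_{it}(\beta_i'x_{i,t+l}+u_{i,t+l}).\tag{A.4}$$

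Each $\nu_l$ has centring zero, because the $i$th block of $\zeta$ vanishes. So does $h_{-1}$, because $y_{i,t-1}$ does not involve $v_t$.

Put $\kappa=a\sqrt{p/T}$. Apply Proposition A.1 on $I_2$ to the normalised $\zeta$, and then Markov's inequality. Outside an event of probability $Ce^{-p}\sum_{l\ge0}2^{-lp}\le Ce^{-p}$,

$$|g_0-\bar g|+|h_{-1}|\le C\kappa,\qquad|h_n|\le C,\qquad|\nu_l|\le C2^l\kappa\quad\text{for all }l.$$

For large $C_1$, it follows that $g_0\ge ca^2$ and, by (A.4), $h_0\ge ca^2$. Thus $|\hat\psi_i-\psi_i|\le C\kappa/a^2$.

*Step 3: the remaining coefficients.* The lag $\ell$ exists, since otherwise $|h_n|\ge2^nh_0\ge c2^n/T$, which is impossible for large $T$. Its definition gives $|h_\ell|\ge2^\ell h_0$. Together with (A.4), this yields

$$\frac{|\nu_{\ell+1}|}{|h_\ell|}\le\frac{C\kappa}{a^2},\qquad\frac{|g_{\ell+1}|}{|h_\ell|}\le\frac1{\psi_0}\Big(3+\frac{C\kappa}{a^2}\Big)\le C.$$

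Before projection, $\hat\rho_i-\rho_i=\{(\psi_i-\hat\psi_i)g_{\ell+1}+\nu_{\ell+1}\}/h_\ell$. Hence $|\hat\rho_i-\rho_i|\le C\kappa/a^2$.

Next apply Proposition A.1 to the coordinates of $\hat v_{it}$. Outside a further event of probability $Ce^{-p}$, its sample moments with $x_{it}$ and $u_{it}$ are within $C\sqrt{p/T}$ of $\Sigma_i$ and $0$. Its sample moments with $s_{it}$ and $y_{i,t-1}$ are bounded. By (2.3),

$$|\hat\beta_i-\beta_i|\le C\big(\sqrt{p/T}+|\hat\psi_i-\psi_i|+|\hat\rho_i-\rho_i|\big)\le C\kappa/a^2.$$

This proves (3.1).

*Step 4: the maximum.* For $K\ge3$, apply (3.1) to the $m$th weakest unit of $\mathcal S$ with $p=K\log(1+m)$. The maximal error exceeds $C\sqrt{KT^*(\mathcal S)/T}$ with probability at most $C\sum_m(1+m)^{-K}\le C2^{-K}$. Integrating this tail and using boundedness of the estimates completes the proof. ∎

**Proof of Theorem 4.1.** *(i)* Let $C_G$ bound the row and column sums of $G$. Put $K=\log N/\{4C_G\log(1/\pi)\}$ and $J_i=\{j:G_{ij}>1/K\}$. Each $J_i$ has at most $C_GK$ elements, and each $j$ belongs to at most $C_GK$ of these sets. A greedy choice gives at least $N/(1+C_G^2K^2)$ units with disjoint sets $J_i$.

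Independently for these units, $b$ vanishes on $J_i$ with probability at least $N^{-1/4}$. With probability tending to one, this happens for at least $\sqrt N$ of them. Each such unit has $a_i^2\le C_G/K$, so $T_N^*\ge c\log^2N$.

For the second claim, $G=(I-\psi_0W)^{-1}W$ has entries at most $C/d$, so $a_i^2\le C/d$. By Hoeffding's inequality and a union bound, every unit has at least $(1-\pi)d/2$ responsive neighbours with probability tending to one. Since $G\ge W$, every $a_i^2$ is then at least $c/d$.

For the other parts, note that $\psi_0G=\sum_{l\ge1}\psi_0^lW^l$. For $j\ne i$, therefore, $\psi_0G_{ij}$ is the sum, over the lifts $x$ of $j$, of the kernel

$$\mathcal K(x)=\sum_{l\ge0}\psi_0^lP(Z_l=x).$$

Here $Z$ is simple random walk on the covering lattice or tree, started above $i$. On the $d$-regular tree, the bounded solution of the one-step recursion is proportional to $q_d^m$ at distance $m$. Moreover $q_d<1/(d-1)$.

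*(ii)* Write $q=q_2$, and let $d_i$ be the distance from $i$ to the nearest responsive unit other than itself. The kernel formula gives $cq^{d_i}\le a_i\le Cq^{d_i}$. Define $m_0$ by $N\pi^{2m_0}=1$, so that $q^{-2m_0}=N^\alpha$.

The longest run of zeros has length $2m_0+O_p(1)$ (Gordon, Schilling and Waterman, 1986). Its midpoint gives the lower bound on $T_N^*$.

For the upper bound, let $M(m)=\#\{i:d_i\ge m\}$. For $m\le N/2$ we have $EM(m)=\pi^{2(m-1-m_0)}$. Thus, for a large constant $K$, the event $\max_id_i\le m_0+K$ has probability close to one. On this event,

$$T_N^*\le C\sum_{1\le m\le m_0+K}q^{-2m}\log\{1+M(m)\}.$$

By Jensen's inequality, the sum has expectation at most $C_Kq^{-2m_0}$.

*(iii)* We need the standard decay of the lattice kernel (compare Zerner, 1998). For $0<\varepsilon<1$,

$$c\exp\{-|x|_*-C\sqrt{|x|}\}\le\mathcal K(x)\le C_\varepsilon\exp\{-(1-\varepsilon)|x|_*\}.\tag{A.5}$$

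To verify this for $x\ne0$, let $\lambda$ attain the maximum defining $|x|_*$. Convexity gives $\psi_0\chi((1-\varepsilon)\lambda)\le1-\varepsilon(1-\psi_0)$. The upper bound then follows from

$$\mathcal K(x)e^{(1-\varepsilon)\lambda'x}\le\sum_l\{\psi_0\chi((1-\varepsilon)\lambda)\}^l.$$

For the lower bound, consider the walk with step probabilities $\psi_0e^{\pm\lambda_m}/(2D)$, which sum to one. Its expected number of visits to $x$ is $e^{|x|_*}\mathcal K(x)$. Its drift is a positive multiple of $x$, with length bounded away from zero. By Chebyshev's inequality, it comes within $C\sqrt{|x|}$ of $x$ with probability at least $1/2$. It then reaches $x$ with probability at least $e^{-C\sqrt{|x|}}$. This proves (A.5).

Let $L\to\infty$ with $L=O(\log N)$, and define

$$E_i(L)=\{b_{i+x}\le e^{|x|_*-L}\text{ for all }x\in\mathbb Z^D\text{ with }|x|_*<L\}.$$

Independence and a Riemann sum give $-\log P(E_i(L))=(1+o(1))H(L)$, where

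$$H(L)=\omega\log(1/\pi)L^D\ \text{under (D)},\qquad H(L)=\frac{k\omega L^{D+1}}{D+1}\ \text{under (C)}.$$

The same holds if the constraint at $x=0$ is omitted. Note that $H(L_N)=\log N$.

By (A.5), for large $L$, the event $a_i\le e^{-L}$ implies $E_i((1-\varepsilon)L)$ without its constraint at $x=0$. A union bound gives $-\log a_{(1)}\le(1+o_p(1))L_N$.

Conversely, let $\varepsilon<1/3$, $L'=(1+3\varepsilon)L$ and $B_i=\{i+x:|x|_*<L'\}$. Put $\bar b_{i+x}=e^{|x|_*-L'}$ on $B_i$, and $\bar b_j=1$ elsewhere. By (A.5), for large $L$,

$$\sum_jG_{ij}\bar b_j\le C_\varepsilon L^De^{-(1-\varepsilon)L'}\le e^{-L}.\tag{A.6}$$

Thus $E_i(L')$ implies $a_i\le e^{-L}$. There are at least $cN/L^D$ disjoint sets $B_i$. If $L/L_N$ is a constant below one and $\varepsilon$ is small, one of the corresponding independent events occurs with probability tending to one.

Hence $-\log a_{(1)}=(1+o_p(1))L_N$. The claim follows from $\log2\le a_{(1)}^2T_N^*\le\log(1+N)$ and $\log\log N=o(L_N)$.

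*(iv)* Let $g$ denote the girth. Tree balls of radius below $g/2$ embed in the graph. The mass of $\mathcal K$ outside them is at most $C\psi_0^{g/2}$, which is smaller than every negative power of $\log N$.

Choose $m$ so that $(d-1)^m$ is within a factor $d-1$ of a large multiple of $\log N$. By Hoeffding's inequality, every sphere of radius $m$ contains a share at least $(1-\pi)/2$ of responsive units, with probability tending to one. Then every $a_i^2\ge cq_d^{2m}\log N$, and $T_N^*\le Cq_d^{-2m}$.

Next choose $m'=m-O(1)$ so that balls of radius $m'$ have at most $\log N/\{4\log(1/\pi)\}$ elements. As in (i), with probability tending to one, at least $\sqrt N$ such balls are wholly unresponsive. Their centres satisfy

$$a_i^2\le C\sum_{l>m'}(d-1)^lq_d^{2l}+C\psi_0^g\le Cq_d^{2m}\log N.$$

Therefore $T_N^*\ge cq_d^{-2m}$, and $q_d^{-2m}$ has the stated order. ∎

**Proof of Proposition 4.1.** For a standard Gaussian vector $Z$, a vector $\mu$ and a matrix $Q$, the total variation distance satisfies

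$$\mathrm{TV}(Z,\ Z+\mu+QZ)\le2\big(E|\mu+QZ|^2\big)^{1/2}.\tag{A.7}$$

This is trivial if $\|Q\|_F>1/2$. Otherwise the Kullback–Leibler divergence is

$$\tfrac12(|\mu|^2+\|Q\|_F^2)+\operatorname{tr}Q-\log\det(I+Q)\le\tfrac32(|\mu|^2+\|Q\|_F^2),$$

and Pinsker's inequality applies.

Take $L=(1-\epsilon/4)L_N$ and the disjoint sets $B_i$ of the preceding proof. Call a centre $i$ *hidden* if $E_i(L')$ holds, $\tau_i=\tilde\tau_i$, and $\tau_j=\tilde\tau_j=0$ elsewhere in $B_i$. This has probability at least $P(E_i(L'))(1-\eta)^{2|B_i|}$. Since $|B_i|=O(\log N)$, the probability exceeds $N^{-1+c}$ for some $c>0$ when $\varepsilon$ and $\eta\le1/2$ are small. A hidden centre therefore exists with probability tending to one.

Reveal the first hidden centre $i$, all the $\beta_j$, and all $(\tau_j,\tilde\tau_j)$ with $j\ne i$. Each value of $\tau_i=\tilde\tau_i$ retains conditional probability at least $\eta^2$. Indexing by this value, the outcomes are $y_t^0=e_t+S^0o_t$ and $y_t^1=e_t+S^1o_t$. The vector $o_t$ has entries

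$$o_{jt}=\beta_j'x_{jt}+\delta(\tau_j-\tilde\tau_j)(We_t)_j$$

and is the same in both cases. The resolvent identity gives

$$y_t^1-y_t^0=\delta S^1\iota_i(WS^0o_t)_i,\qquad(WS^0o_t)_i=\sum_jG_{ij}\{o_{jt}+\delta\tau_j(WS^0o_t)_j\},$$

with $\tau_i=0$ in the last sum. The term in braces equals $\beta_j'x_{jt}$ on $B_i$ and has bounded $L^2$ norm elsewhere. By (A.6),

$$\sum_tE|y_t^1-y_t^0|^2\le CTe^{-2L}\to0.$$

Given $x$, the vector $y_t^0$ is an affine function of $e_t$. Its linear part $S^0\{I-\operatorname{diag}(\psi_0+\delta\tilde\tau_j)W\}$ has a bounded inverse. Applying (A.7) to the stacked periods and averaging over $x$ shows that the two conditional laws of the data are at total variation distance $o(1)$. Every estimator therefore misses $\psi_i$ by at least $\delta/2$ with probability at least $\eta^2-o(1)$. ∎
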